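# On contour regularity and optimal estimation of the mode of a nonsmooth density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $\mathbf R^d$ that falls away from a well-separated mode $\theta$ like $|x-\theta|^\beta$, where $2\beta+d>2$. Fast estimation of $\theta$ is usually attributed to derivatives of $f$. It is shown here that regularity of the level sets is enough. Suppose that they shrink to $\theta$ according to an expansion with an ellipsoidal leading term and a remainder of order $\gamma>1$. For a unimodal density on the line, this means that the midpoint of a level interval has a Taylor expansion in its length. The minimax rate is then $n^{-\gamma/(2\gamma+2\beta+d-2)}$, although $f$ may be discontinuous in every neighborhood of $\theta$. The rate is attained by maximizing a kernel estimate over volume-preserving deformations of the kernel as well as over its location. A data-driven, affine-equivariant version adapts to all such $\beta$ and $\gamma$, in probability, at a price arbitrarily close to an iterated logarithm. The iterated logarithm is unavoidable. On the line, a normal limit is obtained for regular peaks and undersmoothing random bandwidths, and ordinary kernel modes in the usual bandwidth range are shown to miss the minimax rate by a power of $n$.

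*Key words and phrases.* Mode, level sets, rearrangement, minimax risk, random bandwidth, adaptation.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution $P$ and density $f$ on $\mathbf R^d$, and let $P_n$ be their empirical distribution. The object is to estimate the point $\theta$ where $f$ is largest. The standard estimate, due to Parzen [14], maximizes

$$\hat f_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-t}{h}\Big).\tag{1.1}$$

Say that $f$ has a *peak of order* $\beta>0$ if $f(\theta)-f(x)$ lies between two positive multiples of $\min(|x-\theta|,1)^\beta$.

Three lines of work describe how well $\theta$ can be estimated. The first assumes $p$ derivatives and a nonsingular Hessian. For $d=1$, Eddy [10] studied kernels of higher order. Romano [16] obtained limit laws for random bandwidths and the lower bound $n^{-(p-1)/(2p+1)}$, and showed that kernel modes attain it when $p=3$. Tsybakov [20] found the minimax rate $n^{-(p-1)/(2p+d)}$, and Klemelä [12] treated unknown $p$.

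The second assumes only the order of the peak. The minimax rate is then $n^{-1/(2\beta+d)}$; see Donoho and Liu [9] and Arias-Castro, Qiao and Zheng [1]. The third assumes symmetry, under which the rate $n^{-1/2}$ or better is available; see [4], [19] and [22]. Related results for kinks of a regression function assume derivatives away from the kink [11].

Derivatives are an unnatural measure of difficulty for this problem. An increasing transformation of the values of $f$ can destroy every derivative and yet leave the mode in place. A hint of a better measure appears in Remark 2.1 of [16], where the order of the bias is set by the odd derivatives at $\theta$ alone. These describe how the level sets drift as they shrink.

Consider a unimodal density on the line. Its level interval of half-length $w$ has some midpoint $m(w)$, and $m(w)\to\theta$ as $w\to0$. No other interval of that length has more probability, whatever heights are attached to the level sets. This suggests maximizing

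$$\int_0^hP_n\big[\mu(w)-w,\ \mu(w)+w\big]\,dw\tag{1.2}$$

over polynomials $\mu$, and estimating $\theta$ by $\hat\mu(0)$. For constant $\mu$, this is Parzen's estimate with the triangular kernel. For general $\mu$, the kernel is allowed to lean and bend with the density.

Estimating one modal interval or region goes back to Chernoff [5] and Sager [17]; see also Polonik [15]. Clémençon and Thomas [7] use mass–volume criteria over all levels for ranking, and Critchley and Jones [8] use level intervals to describe skewness. The population inequality behind (1.2) is the Hardy–Littlewood rearrangement inequality. What appears to be new is the extrapolation of fitted level sets to volume zero, and the resulting minimax theory.

If the level sets have an expansion of order $\gamma>1$, in the sense of Section 2, and $2\beta+d>2$, the minimax rate is shown to be $n^{-r}$, where

$$r=r(\gamma)=\frac{\gamma}{2\gamma+D},\qquad D=2\beta+d-2.\tag{1.3}$$

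This formula joins the three lines of work. The choice $\beta=2$, $\gamma=p-1$ gives the rate of Romano and Tsybakov, now without continuity of $f$ away from $\theta$. The limit $\gamma\to1$ gives $n^{-1/(2\beta+d)}$, and the limit $\gamma\to\infty$ gives $n^{-1/2}$.

Section 2 defines the estimate in every dimension and gives a finite-sample bound, a limit law and a bandwidth rule. Section 3 establishes optimality. Section 4 contains the proofs, and Section 5 the supporting lemmas. One consequence can be stated at once.

**THEOREM 1.1.** *There is an estimator $T_n$, depending only on the data, with the following property. Let $f$ have a peak of order $\beta$ at $\theta$, with $2\beta+d>2$. Suppose that $f=\Psi\circ U$ near $\theta$, where $\Psi$ is nonincreasing and $U$ has bounded derivatives of order $p\ge3$ and a nondegenerate minimum at $\theta$. Then*

$$|T_n-\theta|=O_P\Big(\big\{(\log\log n)^2/n\big\}^{(p-1)/(2p+2\beta+d-4)}\Big).$$

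REMARKS. 1. No continuity is asked of $\Psi$, and $\Psi$, $U$, $\beta$ and $p$ are all unknown.

2. If $U$ is infinitely differentiable, the error is $O_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

## 2. Error bounds and weak convergence

Let $\mathbb B$ be the closed unit ball, $\omega$ its volume and $\mathbb S$ its boundary. Let $\mathcal H_j$ be the space of polynomials on $\mathbb S$ with degree at most $3j$ and mean zero, under the supremum norm. A *contour system of order* $k\ge1$ is a vector

$$a=(t,A,\lambda,p_1,\dots,p_{k-1}).$$

Here $t\in\mathbf R^d$ is the *apex*, $A$ is symmetric and positive definite with determinant 1, $\lambda\in\mathbb B$ and $p_j\in\mathcal H_j$. Let $\mathcal A_h$ consist of the systems with $\sum_jh^j\|p_j\|\le1/2$. For $a\in\mathcal A_h$ and $0\le w\le h$, put

$$\rho(w,u)=\Big(1+\sum_jw^jp_j(u)\Big)^{1/d},$$

$$B_a(w)=\{t+wA(\lambda+su):u\in\mathbb S,\ 0\le s\le\rho(w,u)\}.$$

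Since the $p_j$ have mean zero, $B_a(w)$ has volume exactly $\omega w^d$. When $d=1$, it is the interval $[\mu(w)-w,\mu(w)+w]$, where $\mu(w)=t+\lambda w+\cdots$ is a polynomial of degree at most $k$.

The *contour estimate* $\hat\theta_{n,h}$ of order $k$ is the apex of a maximizer over $\mathcal A_h$ of

$$\int_0^hP_n(B_a(w))\,dw.\tag{2.1}$$

The fitted matrix is denoted by $\hat A$. Any measurable choice among maximizers is allowed. If there is no maximizer, use the sample mean.

Write $E(y)=\{x:f(x)>f(\theta)-y\}$, and define $w(y)$ by $\operatorname{vol}E(y)=\omega\, w(y)^d$. Fix $M\ge2$ and $0\le L\le M$. The assumptions are as follows.

**(A)** For all $x$,
$$M^{-1}\min(|x-\theta|,1)^\beta\le f(\theta)-f(x)\le M\min(|x-\theta|,1)^\beta.$$

**(B)** There is a contour system $a_f$ of order $\lceil\gamma\rceil-1$, with apex $\theta$, $\|A\|\le M$, $|\lambda|\le1-1/M$ and $\|p_j\|\le M$, such that
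$$\operatorname{vol}\big(E(y)\,\triangle\,B_{a_f}(w)\big)\le Lw^{d-1+\gamma}\quad\text{whenever }w=w(y)\le1/(4M).$$

For $\gamma>1$, let $\mathcal F(\beta,\gamma)$ be the class of densities satisfying (A) and (B). Let $\mathcal F(\beta,1)$ be defined by (A) alone, with the convention $L=1$.

Assumption (A) implies $M^{-1}\le f(\theta)\le M$. Truncating $a_f$ shows that, after $L$ and $M$ are increased,

$$\mathcal F(\beta,\gamma)\subset\mathcal F(\beta,\gamma')\quad\text{for }1\le\gamma'\le\gamma.\tag{2.2}$$

**THEOREM 2.1.** *Let $k\ge1$ and $1\le\gamma\le k+1$. There are positive constants $c$ and $C$, depending only on $d,k,\beta,\gamma$ and $M$, with the following property. Let $f\in\mathcal F(\beta,\gamma)$, $0<v\le c$ and $1\le\xi\le cnv^{d+2\beta}$. With probability at least $1-3e^{-\xi}$, simultaneously for all $h\in[v,2v]$, the maximum of (2.1) is attained, and every maximizer satisfies $\|\hat A\|\le C$ and*

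$$|\hat\theta_{n,h}-\theta|\le C\Big\{Lh^\gamma+\Big(\frac{\xi}{nh^D}\Big)^{1/2}\Big\}.$$

**THEOREM 2.2.** *Let $d=1$, $1<\gamma\le k+1$ and $f\in\mathcal F(\beta,\gamma)$, with $\lambda$ as in* (B). *Assume that $y/w(y)^\beta\to b$ as $y\to0$. Let $v_n$ be numbers with $nv_n^{2\beta+1}\to\infty$ and $nv_n^{2\beta+2\gamma-1}\to0$. Let $h_n$ be any statistic with $h_n/v_n\to1$ in probability. Then*

$$(nv_n^{2\beta-1})^{1/2}(\hat\theta_{n,h_n}-\theta)\Rightarrow N\Big(0,\ \frac{(1-\lambda^2)f(\theta)}{2b^2\beta^2}\int_0^1\pi(w)^2\,dw\Big).$$

*Here $\pi$ is the polynomial of degree at most $k$ such that $\int_0^1\pi(w)q(w)w^{\beta-1}dw=q(0)$ for all polynomials $q$ of degree at most $k$.*

REMARK 2.1. If $L=0$, Theorem 2.1 gives the rate $n^{-1/2}$ for any sufficiently small fixed bandwidth. Symmetry is not required.

REMARK 2.2. Formally setting $k=0$, $\lambda=0$, $\beta=2$ and $b=|f''(\theta)|/2$ gives the variance $2f(\theta)/f''(\theta)^2$. This is the formula of [16] evaluated at the triangular kernel.

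### Discussion

**2.1. Scope of the contour assumption.** Assumption (B) concerns the level sets and says nothing about their heights. For a unimodal density on the line, it requires $m(w)$ to be within $O(w^\gamma)$ of a polynomial. In higher dimensions it requires the leading shape to be an ellipsoid, not necessarily centered at $\theta$. It covers smooth nondegenerate peaks and their monotone distortions.

**PROPOSITION 2.1.** *Assume* (A). *Suppose that $f=\Psi\circ U$ near $\theta$, where $\Psi$ is nonincreasing and*
$$U(x)=U_0(x-\theta)+O(|x-\theta|^{\gamma+1}),\qquad\gamma>1.$$
*Suppose that $U_0$ is a polynomial with a nondegenerate local minimum $U_0(0)=0$. Then* (B) *holds for suitable $L$ and $M$.*

For a second example, let $d=1$, assume (A), and suppose that $f(\theta)-f(\theta\pm x)=x^\beta q_\pm(x)$ for small $x\ge0$. Let $q_\pm$ be smooth and positive, with no relation between them. The endpoints of $E(y)$ are smooth functions of $y^{1/\beta}$ with nonzero derivatives at 0. Hence $m$ is smooth, $|m'(0)|<1$, and (B) holds for every $\gamma$. Asymmetric cusps, corners and flat peaks are thus treated alike.

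Finally, the density proportional to $\exp(-|x|+b\cdot x)$, with $|b|<1$, satisfies (B) with $L=0$ in every dimension.

**2.2. A data-driven bandwidth and order.** The following rule is a version of Lepski's method [13]. The noise level must be estimated, since it depends on the unknown $\beta$. Fix a sequence $\tau_n$ with

$$\tau_n^2/\log\log n\to\infty,\qquad 0<\tau_n\le\log n.$$

Let $\hat Q(h)$ be the largest empirical probability of an ellipsoid of volume $\omega h^d$. For integers $j$ with $\log^2n\le j\le n/\log n$, put

$$h_j=\inf\{h:\hat Q(h)\ge j/n\},\qquad k_j=\Big\lceil\frac{d\log n}{\log(n/j)}\Big\rceil,$$

$$\hat\Delta_j=\sup_{0<w\le h_j}\big\{\hat Q(w)-(w/h_j)^d\hat Q(h_j)\big\},\qquad\hat\varepsilon_j=\frac{\sqrt j}{n\hat\Delta_j}.$$

Let $\hat\theta_j$ and $\hat A_j$ come from (2.1) with bandwidth $h_j$ and order $k_j$. Call $j$ *usable* if this maximum is attained and $\hat\varepsilon_j\le1/\log n$. Let $\hat\jmath$ be the largest usable $j$ such that

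$$|\hat A_i^{-1}(\hat\theta_j-\hat\theta_i)|\le\tau_nh_i\hat\varepsilon_i\quad\text{for all usable }i\le j.\tag{2.3}$$

Set $T_n=\hat\theta_{\hat\jmath}$, or use the sample mean if no index is usable.

The spaces $\mathcal H_j$ are invariant under orthogonal maps. By the polar decomposition, the construction therefore commutes with invertible affine maps of the data, up to the choice among tied maximizers. The optimization in (2.1) is not convex, and its computational cost is not studied here.

## 3. Minimax rates and adaptation

Throughout this section $D>0$, which excludes only $d=1$ with $\beta\le1/2$. For the lower bounds, $M$ is taken larger than a constant depending on $d$ and $\beta$. Infima are over all estimators $T$, and $r$ is given by (1.3).

**THEOREM 3.1.** *Let $\gamma>1$ and $L>0$.*

(i) *The contour estimate of order $k\ge\gamma-1$ with $h=n^{-1/(2\gamma+D)}$ satisfies*
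$$\lim_{b\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F(\beta,\gamma)}P_f\{|\hat\theta_{n,h}-\theta|>bn^{-r}\}=0.$$

(ii) *For some $c>0$,*
$$\liminf_{n\to\infty}\inf_T\sup_{f\in\mathcal F(\beta,\gamma)}P_f\{|T-\theta|\ge cn^{-r}\}\ge1/4.$$

REMARK 3.1. The densities used for (ii) are rearrangements of one known density. Thus the worst-case rate is the same whether or not the heights attached to the level sets are known.

**THEOREM 3.2.** *Let $T_n$ be the estimator of Section 2.2.*

(i) *For each class $\mathcal F(\beta,\gamma)$ with $\gamma>1$, there is a constant $C$ such that*
$$\sup_{f\in\mathcal F(\beta,\gamma)}P_f\{|T_n-\theta|>C(\tau_n^2/n)^r\}\to0.$$

(ii) *Under* (A) *alone, the same holds with the bound $C(\log^2n/n)^{1/(2\beta+d)}$.*

(iii) *Let $1<\gamma_1<\gamma_2$ and $L>0$. For some $c>0$,*
$$\liminf_{n\to\infty}\inf_T\sup_{\gamma_1\le\gamma\le\gamma_2}\ \sup_{f\in\mathcal F(\beta,\gamma)}P_f\Big\{|T-\theta|\ge c\Big(\frac{\log\log n}n\Big)^{r(\gamma)}\Big\}\ge\frac12.$$

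REMARK 3.2. Parts (i) and (iii) differ by a factor that may grow arbitrarily slowly. The familiar factor $\log n$ of pointwise adaptation [12, 13] arises for unbounded losses, whereas these statements are in probability. The mechanism of (iii) is known from adaptive testing [2, 18]. By (ii), at most a logarithmic factor is lost when the contours have no regularity.

Romano [16] asked why the mode should be estimated from a kernel density estimate, and answered with its minimax property over smooth neighborhoods. That property does not extend to the present classes, even for kernels of higher order.

**PROPOSITION 3.1.** *Let $d=1$. Let $K$ be continuous, of bounded variation and of compact support, with integral 1. It may take negative values. Let $h_n\to0$ be nonrandom, with $nh_n^{2\beta+1}\to\infty$. There are $c>0$ and densities $f_n$, satisfying* (A) *and* (B) *with $L=0$ for every $\gamma>1$, such that with probability tending to 1 every maximizer of (1.1) is at least $ch_n$ from the mode.*

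Since $h_n\gg n^{-1/(2\beta+1)}$ and $r>1/(2\beta+1)$, the loss is a power of $n$. For $\beta=2$, the bandwidth range includes the nonrandom sequences in Theorem 2.1 of [16]. Along $f_n$, the kernel mode is then slower than $n^{-1/5}$, while the contour estimate of Remark 2.1 has rate $n^{-1/2}$.

## 4. Proofs

The letters $c$ and $C$ denote positive constants whose values may change. They do not depend on $n$, on the bandwidth, or on $f$ within its class. The distance $|a-a'|$ between contour systems is Euclidean in any fixed coordinates.

**PROOF OF THEOREM 2.1.** Take $\theta=0$. The map $a\mapsto a^h=(t/h,A,\lambda,(h^jp_j))$ carries $\mathcal A_h$ onto $\mathcal A_1$, and $B_a(hw)=hB_{a^h}(w)$. For $a\in\mathcal A_1$, define

$$K_a(z)=\int_0^11\{z\in B_a(w)\}\,dw,\qquad K_{a,h}(x)=K_a(x/h).$$

Every $K_a$ takes values in $[0,1]$ and has integral $\omega/(d+1)$. Put

$$\phi(z)=\frac{f(0)-f(hz)}{h^\beta},\qquad\Lambda(a)=\int K_a\phi,\qquad Z(a)=\frac{(P_n-P)K_{a,h}}{h^{d+\beta}}.$$

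After rescaling, maximizing (2.1) is the same as minimizing $\Lambda-Z$ over $\mathcal A_1$.

Let $a_0=a_f^h$, padded with zeros to order $k$. If $\gamma=1$, let $a_0=(0,I,0,0)$. In either case $a_0$ lies within $Ch$ of the compact set

$$\mathcal C=\{(0,A,\lambda,0)\in\mathcal A_1:\|A\|\le M,\ |\lambda|\le1-1/M\}.$$

Write $\eta=(\xi/(nv^{d+2\beta}))^{1/2}$. Both $\eta$ and $v$ can be made as small as needed by the choice of $c$ in the theorem.

*Step 1. The random term.* Let $R(a)=2\max(|t|,\|A\|)\ge2$ and $\bar R(a)=\min(R(a),1/v)$. Since $1/2\le\rho\le3/2$, the function $K_a$ vanishes outside $2R(a)\mathbb B$. Also $PK_{a,h}^2\le Cv^d$.

For $m\ge1$, the functions $K_{a,h}$ with $R(a)\le2^m$ and $h\in[v,2v]$ vanish off a set of probability at most $C2^{md}v^d$. By Theorem 5.1, outside an event of probability $e^{-\xi-m}$, they all satisfy

$$|Z(a)|\le Cv^{-d-\beta}\Big\{\Big(\frac{v^d(\xi+m)}n\Big)^{1/2}+\frac{\xi+m}n\Big\}\le C\eta m.$$

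With no restriction on $R(a)$, the same theorem gives $|Z(a)|\le C\eta\log(1/v)$ outside an event of probability $e^{-\xi}$.

Next, let $\mathcal N$ be the neighborhood of $\mathcal C$ in Lemma 5.1. For distinct $a,a'\in\mathcal N$, the functions $(K_{a,h}-K_{a',h})/|a-a'|$ are bounded by $C$ and vanish outside $Cv\mathbb B$. Apply Theorem 5.1 to these as well. Altogether, with probability at least $1-3e^{-\xi}$, for all $h\in[v,2v]$,

$$|Z(a)|\le C\eta\log\bar R(a)\qquad(a\in\mathcal A_1),\tag{4.1}$$

$$|Z(a)-Z(a')|\le C\eta|a-a'|\qquad(a,a'\in\mathcal N).\tag{4.2}$$

The rest of the proof takes place on this event.

*Step 2. Localization.* For $w\in[1/2,1]$, the set $B_a(w)$ contains the ellipsoid $t+wA\lambda+\frac14A\mathbb B$. If $|t|>4\|A\|$, all of this ellipsoid is at distance at least $R(a)/4$ from 0. Otherwise, a cap at one end of its longest axis, containing a fixed fraction of its volume, is at distance at least $\|A\|/8\ge R(a)/64$.

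By (A), it follows that $\Lambda(a)\ge c\bar R(a)^\beta$. On the other hand, $\Lambda(a_0)-Z(a_0)\le C$. By (4.1), any $a$ that does at least as well as $a_0$ therefore has $\bar R(a)\le R_0$ for a constant $R_0$. If $v<1/R_0$, it lies in the compact set $\mathcal K=\{a:R(a)\le R_0\}$.

The criterion is upper semicontinuous by Lemma 5.1, so its maximum is attained. Every maximizer $\hat a$ lies in $\mathcal K$. Thus $\|\hat A\|\le R_0$ and $|\hat\theta_{n,h}|\le R_0h$, which proves the theorem for $\gamma=1$. Assume from now on that $\gamma>1$.

*Step 3. Curvature.* Let $a\in\mathcal K$ and $F_s=\{\phi<s\}=h^{-1}E(h^\beta s)$. Since $K_a$ and $K_{a_0}$ have equal integrals,

$$\Lambda(a)-\Lambda(a_0)=\int_0^{s_0}\int_{F_s}(K_{a_0}-K_a)\,dz\,ds,\qquad s_0=M(2R_0)^\beta.$$

Values $s>s_0$ contribute nothing, because $F_s$ then contains both supports.

Put $W(s)=w(h^\beta s)/h$. This function is nondecreasing. For small $h$, assumption (A) gives

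$$(s/M)^{1/\beta}\le W(s)\le(Ms)^{1/\beta},\qquad0<s\le s_0.\tag{4.3}$$

Let $B_0(w)=h^{-1}B_{a_f}(hw)$, which equals $B_{a_0}(w)$ for $w\le1$. By (B),
$$\operatorname{vol}\big(F_s\triangle B_0(W(s))\big)\le CLh^{\gamma-1},\qquad 0<s\le s_0.$$
Hence

$$\Big|\Lambda(a)-\Lambda(a_0)-\int_0^{s_0}J_a(W(s))\,ds\Big|\le CLh^{\gamma-1}\|K_a-K_{a_0}\|_\infty,\tag{4.4}$$

where $J_a(w_0)=\int_{B_0(w_0)}(K_{a_0}-K_a)$.

Lemma 5.1(ii), applied to $a_f$ rescaled by a small constant, shows that the sets $B_{a_f}(w)$ are nested for $w\le c$. So, for small $h$, the sets $B_0(w)$ are nested over the whole range needed here, and

$$J_a(w_0)=\int_0^1\big[\omega\min(w_0,w)^d-\operatorname{vol}\big(B_0(w_0)\cap B_a(w)\big)\big]\,dw.\tag{4.5}$$

The integrand is nonnegative. It is also bounded and Lipschitz in $w$, uniformly over $\mathcal K$, by Lemma 5.1(i). If $w_0\le1$, its value at $w=w_0$ is half the volume of $B_{a_0}(w_0)\triangle B_a(w_0)$. Consequently $J_a\ge0$ everywhere, and

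$$J_a(w_0)\ge c\operatorname{vol}\big(B_{a_0}(w_0)\triangle B_a(w_0)\big)^2\qquad(w_0\le1).$$

Now (4.3), (4.4) and Lemma 5.2 give

$$\Lambda(a)-\Lambda(a_0)\ge c|a-a_0|^2-CLh^{\gamma-1}\|K_a-K_{a_0}\|_\infty.\tag{4.6}$$

*Step 4. Conclusion.* We have $\Lambda(\hat a)-\Lambda(a_0)\le Z(\hat a)-Z(a_0)$. Combining this with (4.1) and (4.6) gives $|\hat a-a_0|^2\le C(Lh^{\gamma-1}+\eta)$. For small $v$ and $\eta$, both $a_0$ and $\hat a$ therefore lie in $\mathcal N$.

Use (4.6) again, this time with (4.2) and Lemma 5.1(ii). The right side gains a factor $|\hat a-a_0|$, so

$$|\hat a-a_0|\le C(Lh^{\gamma-1}+\eta).\tag{4.7}$$

Multiplying the apex coordinate by $h$ completes the proof. □

**PROOF OF THEOREM 2.2.** Keep the preceding notation, and identify each contour system with its polynomial $\mu$. Then $a_0$ converges to the polynomial $\lambda w$. Let $v=v_n$ and $\varepsilon=(nv^{2\beta+1})^{-1/2}$. The hypotheses give $v\to0$, $\varepsilon\to0$ and $v^{\gamma-1}=o(\varepsilon)$. By (4.7), applied on $[2v/3,4v/3]$, the polynomial $\hat q=(\hat a-a_0)/\varepsilon$ is bounded in probability.

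Choose $\delta_n\to0$ so that $P\{|h_n/v-1|>\delta_n\}\to0$. The limits below hold along all convergent sequences of polynomials $q$ and all sequences with $|h/v-1|\le\delta_n$. They are therefore uniform over bounded $q$ and such $h$.

Let $a=a_0+\varepsilon q$. The integrand in (4.5) is the smaller of $2\min(w_0,w)$ and

$$\big(|a_0(w)+\varepsilon q(w)-a_0(w_0)|-|w-w_0|\big)_+.$$

The slope of $a_0$ is bounded away from $\pm1$, so $J_a\le C\varepsilon^2$. For $0<w_0<1$, the substitution $w=w_0+\varepsilon s$ gives

$$\varepsilon^{-2}J_a(w_0)\to\int\big(|q(w_0)+\lambda s|-|s|\big)_+ds=\frac{q(w_0)^2}{1-\lambda^2}.$$

For $w_0>1$ the limit is 0. Both limits are locally uniform in $w_0$. Since $W(s)\to(s/b)^{1/\beta}$, (4.4) and dominated convergence yield

$$\varepsilon^{-2}\{\Lambda(a)-\Lambda(a_0)\}\to\frac{b\beta}{1-\lambda^2}\int_0^1q(w)^2w^{\beta-1}dw.\tag{4.8}$$

On the support of $K_a$ we have $K_a(z)=1-w$, where $w$ solves $a(w)\pm w=z$. Thus $\varepsilon^{-1}(K_{a,h}-K_{a_0,h})(vz)$ converges boundedly, except at three points, to the function $g_q(z)$ given by

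$$g_q\big((\lambda\pm1)w\big)=\frac{q(w)}{\lambda\pm1}\quad(0<w<1),\qquad g_q=0\text{ elsewhere}.$$

The differences $\varepsilon^{-1}(K_{a,h}-K_{a_0,h})-g_q(\cdot/v)$ are bounded, vanish outside $[-Cv,Cv]$, and have second moments $o(v)$. By Theorem 5.1, uniformly,

$$\varepsilon^{-2}\{Z(a)-Z(a_0)\}=(n/v)^{1/2}(P_n-P)g_q(\cdot/v)+o_P(1).$$

The leading term is linear in $q$, and $\int g_q^2=2(1-\lambda^2)^{-1}\int_0^1q^2$. By Lindeberg's theorem it converges in law to

$$\Big(\frac{2f(\theta)}{1-\lambda^2}\Big)^{1/2}\int_0^1q\,d\mathbb W,\tag{4.9}$$

where $\mathbb W$ is Brownian motion.

Hence $\hat q$ converges in law to the unique minimizer $q_*$ of (4.8) minus (4.9). Differentiating in the direction $\pi$ gives

$$q_*(0)=\frac{\{(1-\lambda^2)f(\theta)/2\}^{1/2}}{b\beta}\int_0^1\pi\,d\mathbb W.$$

Since $\hat\theta_{n,h_n}-\theta=h_n\varepsilon\hat q(0)$, the theorem follows. □

**PROOF OF PROPOSITION 2.1.** Translate, apply a positive definite map of determinant 1, and multiply $U$ by a constant. We may then assume that $\theta=0$ and

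$$U_0(su)=s^2\Theta(s,u),\qquad\Theta(s,u)=1+\sum_{j\ge1}s^jq_j(u),\qquad\deg q_j\le j+2\le3j.$$

Work in a small neighborhood of 0. There $G(s)=\{U_0\le s^2\}$ is star-shaped for small $s$. By Lagrange inversion, its radial function is

$$R(s,u)=s\Big(1+\sum_{j\ge1}s^jc_j(u)\Big),$$

where $(j+1)c_j$ is the coefficient of $s^j$ in $\Theta^{-(j+1)/2}$. The series converges uniformly in $u$ for small $s$, and $\deg c_j\le3j$.

Define $w$ by $\operatorname{vol}G(s)=\omega w^d$. Then $w=s+O(s^2)$ is analytic and invertible near 0. Substitution gives

$$R^d=w^d\Big(1+\sum_{j\ge1}w^jp_j(u)\Big),\qquad\deg p_j\le3j.$$

Each $p_j$ has mean zero, because the mean of $R^d$ is $w^d$. Let $k=\lceil\gamma\rceil-1$. Dropping the terms with $j\ge k$ changes the set by volume $O(w^{d+k})=O(w^{d-1+\gamma})$. This defines $a_f$.

For small $y$, let $s^2=\sup_{E(y)}U$. Monotonicity of $\Psi$ gives $\{U<s^2\}\subset E(y)\subset\{U\le s^2\}$. Therefore

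$$G(s-Cs^\gamma)\subset E(y)\subset G(s+Cs^\gamma).$$

The member of the family $G$ with the same volume as $E(y)$ lies between the same two sets. Their volumes differ by $O(w(y)^{d-1+\gamma})$, which proves (B). □

**PROOF OF THEOREM 3.1.** For the stated bandwidth, $nh^{d+2\beta}\to\infty$ because $\gamma>1$. Part (i) follows from Theorem 2.1.

For (ii), let $g(w)=\kappa(1-w^\beta)_+$, with $\kappa$ chosen so that $f_0(x)=g(|x|)$ is a density. Fix a unit vector $e$. For small $h$ and a small constant $\ell$, put

$$m(w)=\ell(h^\gamma-w^\gamma)_+,\qquad\delta=\ell h^\gamma.$$

Since $|m'|\le1/2$, the equation $|x-m(w)e|=w$ has a unique root $w=\varrho(x)$. The set $\{\varrho<w\}$ is the open ball with center $m(w)e$ and radius $w$. Hence $f_{h,\gamma}=g\circ\varrho$ is a rearrangement of $f_0$, with mode $\delta e$.

We have $\frac23|x-\delta e|\le\varrho(x)\le2|x-\delta e|$, which gives (A). The center $m(w)e$ is within $\ell w^\gamma$ of the mode, which gives (B) for small $\ell$.

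Moreover $|\varrho(x)-|x||\le\delta$, and $\varrho(x)=|x|$ for $|x|\ge h$. Treating $|x|\le2\delta$ and $|x|>2\delta$ separately, we obtain

$$|f_{h,\gamma}(x)-f_0(x)|\le C\delta(|x|+\delta)^{\beta-1}1\{|x|\le h\}.\tag{4.10}$$

Since $D>0$, the chi-squared divergence of $f_{h,\gamma}$ from $f_0$ is at most $C\delta^2h^D=C\ell^2h^{2\gamma+D}$.

Take $h=n^{-1/(2\gamma+D)}$ and $\ell$ small. The two laws of the sample are then within $1/2$ in total variation, while the modes are $\ell n^{-r}$ apart. The two probabilities of an error of at least $\ell n^{-r}/2$ must therefore sum to at least $1/2$. □

**PROOF OF THEOREM 3.2.** *Step 1. The estimated noise level.* Apply Theorem 5.1 with $\xi=\log n$ to the ellipsoids of probability at most $2^i/n$, for $0\le i\le\lceil\log_2n\rceil$. With probability tending to 1, uniformly in $f$, every ellipsoid $S$ satisfies

$$|(P_n-P)S|\le C\{(P(S)\log n/n)^{1/2}+\log n/n\}.\tag{4.11}$$

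Let $Q$ be the population version of $\hat Q$, and write $Q(w)=\omega w^d\{f(\theta)-H(w)\}$. For $w\le1$, assumption (A) gives $cw^\beta\le H(w)\le Mw^\beta$. The lower bound holds because at least half of any set of volume $\omega w^d$ is at distance $w/2$ or more from $\theta$.

Thus (4.11) implies $h_j^d\asymp j/n$ throughout the range of $j$. Also,

$$\sup_{0<w\le h}\{Q(w)-(w/h)^dQ(h)\}=\sup_{0<w\le h}\omega w^d\{H(h)-H(w)\}\asymp h^{d+\beta}.$$

For the lower bound here, take $w$ to be a small fixed multiple of $h$.

By (4.11), $\hat\Delta_j$ differs from this supremum at $h=h_j$ by at most $C(j\log n)^{1/2}/n$. Writing $\varepsilon_j=(nh_j^{d+2\beta})^{-1/2}$, we conclude that

$$c/\varepsilon_j-C\sqrt{\log n}\le1/\hat\varepsilon_j\le C/\varepsilon_j+C\sqrt{\log n}.$$

So every usable $j$ has $\varepsilon_j\le C/\log n$ and $\hat\varepsilon_j\asymp\varepsilon_j$. Conversely, $\varepsilon_j\le c/\log n$ implies $\hat\varepsilon_j\le1/\log n$.

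*Step 2. Proof of* (i). Let $\kappa>0$ be a small constant, and put

$$\xi=\kappa\tau_n^2,\qquad h_*=(\xi/n)^{1/(2\gamma+D)},\qquad j_*=\lceil nh_*^d\rceil.$$

For large $n$, the index $j_*$ is in the allowed range, $h_{j_*}\asymp h_*$, and $\varepsilon_{j_*}$ is at most a negative power of $n$. The orders $k_j$ with $j\le j_*$ are bounded by a constant $k_*$ that does not depend on $\kappa$.

Using (2.2), apply Theorem 2.1 to each order $k\le k_*$, with regularity $\min(\gamma,k+1)$. Do this for each dyadic $v\le c$ with $nv^{d+2\beta}\ge c\log^2n$. The condition on $\xi$ holds if $\kappa$ is small. The total exceptional probability is $O(e^{-\xi}\log n)=o(1)$.

Outside the exceptional events, $j_*$ is usable. Put $\sigma_j=h_j\varepsilon_j=(nh_j^D)^{-1/2}$, which is nonincreasing in $j$. For every usable $j\le j_*$, the matrices $\hat A_j$ and $\hat A_j^{-1}$ are bounded, and

$$|\hat\theta_j-\theta|\le C\big(h_j^\gamma+h_j^{k_j+1}+\sqrt\xi\,\sigma_j\big)\le C\sqrt\kappa\,\tau_n\sigma_j.$$

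The last step uses $h_j\le Ch_*$ and $h_j^{k_j}\le C(j/n)^{k_j/d}\le C/n$. The constant $C$ does not depend on $\kappa$.

For small $\kappa$, the index $j_*$ therefore satisfies (2.3), so $\hat\jmath\ge j_*$. Now fix $\kappa$ and apply (2.3) with $j=\hat\jmath$ and $i=j_*$. This gives

$$|T_n-\theta|\le C\tau_n\sigma_{j_*}\le C'(\tau_n^2/n)^r.$$

*Step 3. Proof of* (ii). Choose $j_0=\lceil C_0n(\log^2n/n)^{d/(d+2\beta)}\rceil$ with $C_0$ large. By Step 1, $\hat\varepsilon_{j_0}\le1/\log n$. The orders $k_j$ with $j\le j_0$ are bounded. Apply Theorem 2.1 as in Step 2, now with $\gamma=1$.

Then $j_0$ is usable. The smallest usable index $i\le j_0$ satisfies $\|\hat A_i\|\le C$ and $|\hat\theta_i-\theta|\le Ch_i$. Since $\tau_n\hat\varepsilon_i\le1$, (2.3) gives $|T_n-\theta|\le Ch_i\le Ch_{j_0}$, as required.

*Step 4. Proof of* (iii). Let $\zeta=\log\log n/n$ and $N=\lfloor\sqrt{\log n}\rfloor$. Take $N$ equally spaced values of $\gamma$ in $[\gamma_1,\gamma_2]$. For each, take the density $f_{h,\gamma}$ of the preceding proof with $h=\zeta^{1/(2\gamma+D)}$, using one small $\ell$ throughout. Call these densities $f_1,\dots,f_N$, and put

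$$\chi_{ij}=\int(f_i-f_0)(f_j-f_0)/f_0.$$

If the corresponding bandwidths are $h\le h'$, then (4.10) and the Cauchy–Schwarz inequality on $h\mathbb B$ give

$$|\chi_{ij}|\le C\ell^2\zeta\,(h/h')^{\min(d,D)/2}.$$

For $i\ne j$ we have $h/h'\le\exp(-c\sqrt{\log n})$, so $n\chi_{ij}\to0$ uniformly. The chi-squared divergence of the average of the $N$ sample laws from the law under $f_0$ is therefore

$$N^{-2}\sum_{i,j}(1+\chi_{ij})^n-1\le N^{-1}(\log n)^{C\ell^2}+o(1).$$

This tends to 0 for small $\ell$.

Let $\Omega=\{|T|<\ell\zeta^{r(\gamma_2)}/2\}$. Off $\Omega$, the error at $f_0\in\mathcal F(\beta,\gamma_2)$ is at least $\ell\zeta^{r(\gamma_2)}/2$. On $\Omega$, the error at each $f_j$ is at least $\ell\zeta^{r(\gamma)}/2$ for its own $\gamma$, because $r$ is increasing. Finally,

$$P_{f_0}(\Omega^c)+N^{-1}\sum_jP_{f_j}(\Omega)\ge1-o(1),$$

which proves (iii). □

**PROOF OF THEOREM 1.1.** By Taylor's theorem, Proposition 2.1 applies to $U-U(\theta)$ with $\gamma=p-1$. Use Theorem 3.2(i) with $\tau_n=\log\log n$. □

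**PROOF OF PROPOSITION 3.1.** For $w>0$, let $\Xi_\lambda(w)=K((\lambda+1)w)-K((\lambda-1)w)$. If both $\Xi_0$ and $\Xi_{1/2}$ vanished identically, then $K$ would be even and satisfy $K(z)=K(3z)$. Compact support would force $K=0$. So, for some $\lambda\in\{0,1/2\}$, the function $\Xi_\lambda$ has a constant nonzero sign on some compact interval $I\subset(0,\infty)$ of positive length.

Choose a small $\ell>0$ so that $G(w)=w^\beta+\ell\operatorname{vol}(I\cap[0,w])$ satisfies $G(w)\le2w^\beta$ and $\int\Xi_\lambda\,dG\ne0$. Write $h=h_n$, and put

$$\varrho(x)=\max\Big(\frac x{1+\lambda},\frac{-x}{1-\lambda}\Big),\qquad f_n(x)=\kappa_n\big\{1-h^\beta G(\varrho(x)/h)\big\}_+,$$

where $\kappa_n$ is the normalizing constant. Then (A) holds with $\theta=0$. The level sets are the intervals with endpoints $(\lambda\pm1)w$, so (B) holds with $L=0$.

By integration by parts and Theorem 5.1 for intervals, the random part of $\hat f_{n,h}(ht)$ is $O_P((nh)^{-1/2})=o_P(h^\beta)$, uniformly for $|t|\le1$. Hence, uniformly in probability,

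$$h^{-\beta}\{1-\hat f_{n,h}(ht)/\kappa_n\}\to H(t)=\int K(z-t)G(\varrho(z))\,dz.$$

Now $H'(0)=\int\Xi_\lambda\,dG\ne0$. So there are $t_0\in[-1,1]$ and $c>0$ with $H(t_0)<\min_{|t|\le c}H(t)$. With probability tending to 1, no maximizer of $\hat f_{n,h}$ lies in $[-ch,ch]$. □

## 5. Appendix

The following standard inequality combines Corollary 5.1 of [6] with Talagrand's inequality in the form given in [3].

**THEOREM 5.1.** *Let $\mathcal G$ be a countable VC-subgraph class. Suppose that $|g|\le1_S$ and $Pg^2\le\sigma^2$ for all $g\in\mathcal G$, where $S$ is measurable and $\sigma>0$. For $\xi\ge1$, put $y=\xi+\log(1+P(S)/\sigma^2)$. With probability at least $1-e^{-\xi}$,*

$$\sup_{g\in\mathcal G}|(P_n-P)g|\le C\{\sigma(y/n)^{1/2}+y/n\},$$

*where $C$ depends only on the VC index.*

The notation $K_a$ and $\mathcal C$ below is that of Section 4. For $a\in\mathcal A_1$, put $N_w(y)=|y|/\rho(w,y/|y|)$, with $N_w(0)=0$, and

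$$\psi_a(z,w)=N_w\big(A^{-1}(z-t)-w\lambda\big)-w.$$

Then $B_a(w)=\{z:\psi_a(z,w)\le0\}$, and $\psi$ is locally Lipschitz in all its arguments.

REMARK 5.1. The function $\psi$ is semialgebraic. So is $(a,z)\mapsto K_a(z)$, since the length of a semialgebraic subset of the line depends semialgebraically on its parameters. Each class used in Section 4 therefore has subgraphs that are fibers of a fixed semialgebraic set. Such classes are VC; see Chapter 5 of [21].

Countability causes no difficulty, because the bound in Theorem 5.1 passes to pointwise limits. The classes indexed by $\mathcal N$ are continuous in their parameters. For the kernels $K_{a,h}$, use countably many parameters and the enlarged sets $\{\psi\le\delta\}$ with small rational $\delta>0$. Ellipsoids and intervals are approximated from outside in the same way.

**LEMMA 5.1.** (i) *The volume of $B_a(w)\triangle B_{a'}(w')$ is continuous in its arguments, and $K_a(z)$ is upper semicontinuous in $a$. For $a$ in a compact subset of $\mathcal A_1$ and $w,w'\in[0,1]$,*
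$$\operatorname{vol}\big(B_a(w)\triangle B_a(w')\big)\le C|w-w'|.$$

(ii) *There is a bounded neighborhood $\mathcal N$ of $\mathcal C$ in $\mathcal A_1$ such that, for $a,a'\in\mathcal N$, the sets $B_a(w)$ increase with $w\in[0,1]$ and $\|K_a-K_{a'}\|_\infty\le C|a-a'|$.*

PROOF. (i) The zero set of $\psi_a(\cdot,w)$ is the image of $\mathbb S$ under $u\mapsto t+wA(\lambda+\rho(w,u)u)$. This map is Lipschitz in $(w,u)$, so its image is null. The first two claims follow from dominated convergence and Fatou's lemma.

A point of $B_a(w)\triangle B_a(w')$ is a zero of $\psi_a(\cdot,w'')$ for some $w''$ between $w$ and $w'$. It is therefore within $C|w-w'|$ of the zero set at $w$. That neighborhood of a Lipschitz image of $\mathbb S$ has volume at most $C|w-w'|$.

(ii) All the sets concerned lie in a fixed ball, to which $z$ may be restricted. On bounded sets, $N_w(y)-|y|$ is Lipschitz in $(w,y)$ with constant $C\sum_j\|p_j\|$. For $\mathcal N$ small enough and $w<w'$,

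$$\psi_a(z,w')-\psi_a(z,w)\le\Big(|\lambda|-1+C\sum_j\|p_j\|\Big)(w'-w)\le-\frac{w'-w}{2M}.$$

This proves that the sets increase. The conditions $\psi_a\le0$ and $\psi_{a'}\le0$ can disagree only where $|\psi_a|\le C|a-a'|$. By the last display, such $w$ form a set of length at most $C|a-a'|$. □

**LEMMA 5.2.** *Let $\mathcal K\subset\mathcal A_1$ be compact. There is $c>0$ such that*

$$\int_0^{1/M}\operatorname{vol}\big(B_a(W(s))\triangle B_{a'}(W(s))\big)^2ds\ge c|a-a'|^2$$

*whenever $a\in\mathcal K$, $a'\in\mathcal A_1$ is within $c$ of $\mathcal C$, and $W$ is nondecreasing and satisfies the bounds (4.3) on $(0,1/M]$.*

PROOF. Suppose not. Then there are $a_n\ne a_n'$ and $W_n$ for which the ratio of the integral to $|a_n-a_n'|^2$ tends to 0, while $a_n'$ approaches $\mathcal C$. Pass to a subsequence along which $a_n\to a$ and $a_n'\to a_*=(0,A_*,\lambda_*,0)\in\mathcal C$. By Helly's theorem, we may also assume that $W_n\to W$ pointwise. By (4.3), $W$ is positive and $W(s)\to0$ as $s\to0$.

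*Case 1: $a\ne a_*$.* By Fatou's lemma and Lemma 5.1, the sets $B_a(w)$ and $B_{a_*}(w)$ agree up to a null set at $w=W(s)$ for almost every $s$. Each is the closure of its interior, so they are equal along a sequence $w\downarrow0$.

Letting $w\to0$ gives $t=0$. Dividing by $w$ and letting $w\to0$ gives $A(\lambda+\mathbb B)=A_*(\lambda_*+\mathbb B)$, so $A=A_*$ and $\lambda=\lambda_*$. Then $\sum_jw^jp_j=0$ for infinitely many $w$, so every $p_j$ vanishes. Thus $a=a_*$, a contradiction.

*Case 2: $a=a_*$.* Assume that $(a_n-a_n')/|a_n-a_n'|$ converges to a unit vector $\dot a=(\dot t,\dot A,\dot\lambda,(\dot p_j))$. Fix $w>0$ and use the volume-preserving coordinates $A_*^{-1}z-w\lambda_*$, in which $B_{a_*}(w)=w\mathbb B$.

By the implicit function theorem applied to $\psi$, the sets with nearby parameters are star-shaped about 0, with radial functions that depend smoothly on the parameters. With $G=A_*^{-1}\dot A$, the derivative of the radial function in the direction $\dot a$ is

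$$V(w,u)=u\cdot A_*^{-1}\dot t+w\,u\cdot(G\lambda_*+\dot\lambda)+w\,u\cdot Gu+\frac1d\sum_jw^{j+1}\dot p_j(u).$$

Therefore, whenever $w_n\to w$,

$$\frac{\operatorname{vol}\big(B_{a_n}(w_n)\triangle B_{a_n'}(w_n)\big)}{|a_n-a_n'|}\to w^{d-1}\int_{\mathbb S}|V(w,u)|\,du.$$

By Fatou's lemma, $V(W(s),\cdot)=0$ for almost every $s$. Since $V$ is a polynomial in $w$, all its coefficients vanish. This gives $\dot t=0$ and $\dot p_j=0$.

Separating the odd and even parts of the coefficient of $w$ gives $G\lambda_*+\dot\lambda=0$ and $u\cdot Gu=0$ for all $u$. So $G$ is antisymmetric, and its eigenvalues are purely imaginary. It is also similar to the symmetric matrix $A_*^{-1/2}\dot AA_*^{-1/2}$. Hence $G=0$, and then $\dot\lambda=0$. Thus $\dot a=0$, a contradiction. □
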